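# THE ACCURACY LIMIT OF CONVEX NON-CONVEX SMOOTHING ON A NOISY SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first stage of the convex non-convex (CNC) segmentation method of Chan, Lanza, Morigi and Sgallari penalizes the length of the forward-difference gradient. We determine the best order of accuracy that this stage can reach on an axis-aligned square, with fixed contrast and fixed Gaussian noise level, on a periodic grid of $n$ pixels. Among all nondecreasing penalties that keep the functional convex, the smallest mean squared error has order $n^{-3/4}(\log n)^{1/2}$. Among nondecreasing convex penalties it has order $n^{-3/5}(\log n)^{1/5}$. Both are cases of one formula, uniform in the permitted concavity, and the lower bounds hold even for penalties chosen from the data. If the two partial differences are penalized separately, a CNC model has error $O(n^{-1}\log^5 n)$ on the same image.

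**Key words.** Convex non-convex strategy, two-stage segmentation, total variation, risk lower bounds, dual certificates.

## 1. Introduction

Two-stage segmentation methods first smooth an image and then threshold it [3]. Chan, Lanza, Morigi and Sgallari [5] proposed a non-convex gradient penalty for the first stage, with concavity small enough that the whole functional remains convex. In their experiments on rectangles, it reproduces boundaries better than the convex penalty of [3]. We ask how large the gain can be, and whether another penalty could do better still.

Let $m$ be a power of two, $N=3m$, $n=N^2$ and $\Omega=(\mathbb Z/N\mathbb Z)^2$. After division by the fidelity parameter, the model of [5] has the form

$$
\mathcal J_\varphi(u)=\frac12\|u-b\|^2+\sum_{x\in\Omega}\varphi\big(|(Du)_x|\big),\qquad (Du)_x=(u_{x+\varepsilon_1}-u_x,\;u_{x+\varepsilon_2}-u_x), \tag{1.1}
$$

where $\varepsilon_1=(1,0)$, $\varepsilon_2=(0,1)$ and all norms are Euclidean. Our test image is a dark square $Q=\{1,\dots,m\}^2$ on a bright background:

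$$
b=f+\xi,\qquad f=h\,\mathbf 1_{\Omega\setminus Q},\qquad \xi_x\ \text{independent }\mathcal N(0,\sigma^2). \tag{1.2}
$$

Throughout, $h,\sigma>0$ are fixed and $N$ is sufficiently large in terms of them. Positive constants $c,C$ depend only on $h,\sigma$, except in Section 6.

For $0\le\kappa\le1/8$, let $\mathcal P_\kappa$ be the set of nondecreasing functions $\varphi:[0,\infty)\to\mathbb R$ such that $\varphi(t)+\kappa t^2/2$ is convex. The class $\mathcal P_0$ contains total variation and the penalty of [3]. The class $\mathcal P_{1/8}$ consists of all nondecreasing penalties for which (1.1) is convex. Writing $u_\varphi$ for a minimizer, we prove that, uniformly in $\kappa$,

$$
\inf_{\varphi\in\mathcal P_\kappa}\mathbb E\|u_\varphi-f\|^2\ \asymp\ R_N(\kappa):=\min\Big\{N^{4/5}(\log N)^{1/5},\ \kappa^{-3}(N\log N)^{1/2}\Big\}. \tag{1.3}
$$

Negative powers of $0$ are read as $+\infty$. Dividing by $n$ gives the mean squared error.

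For the image (1.2), our contributions are the following.

- A lower bound holds, with probability tending to one, for all penalties in $\mathcal P_\kappa$ simultaneously.
- The penalty of [5], suitably tuned, attains this bound. Changing its shape, or using the full range of concavity allowed by convexity, gains at most a constant factor.
- Total variation has optimal order in $\mathcal P_0$, and any fixed concavity $\kappa>0$ improves on it by a factor of order $(N/\log N)^{3/10}$.
- Penalizing the two partial differences separately reduces the total squared error of a CNC model to $O(\log^5N)$.

These statements concern the squared error of the first stage. We make no claim about the number of misclassified pixels after thresholding.

### 1.1. Related work

The CNC strategy goes back to Blake and Zisserman [1] and Nikolova [12]; see [10, 15] for denoising models. Chopra and Lian [8] analyzed the bias removed by a concave penalty in a two-pixel model. We know of no earlier result that separates CNC penalties from all convex penalties in (1.1) by a power of $n$.

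The closest risk bounds concern *anisotropic* total variation. After the oracle inequalities of Hütter and Rigollet [9], Chatterjee and Goswami [6] obtained the rate $n^{-3/4}$, up to logarithms, for the ideally constrained estimator on rectangular partitions, with a lower bound in the small-noise limit. T. Zhang [17] obtained this exponent for the penalized estimator, with a worst-case lower bound over deterministic weights, and separated the errors caused by sides and by corners. By (1.3), isotropic forward-difference total variation has the smaller exponent $3/5$. Our lower bound also ranges over an infinite-dimensional class of penalties and is sharp in the logarithm. Nearly parametric rates on rectangles are known for other estimators, based on decision trees [7] or mixed second differences [13].

The upper bound adapts the subgradient method for proximal denoising of Oymak and Hassibi [14]. We use it at a random perturbation of the true image. Treating the noise differently in the two coordinate directions is also central to [17]. The corner estimate is a discrete quantitative form of the rounding of a square by total variation [4]. Deterministic errors of finite-difference total variations are studied in [2].

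Section 2 describes the penalties that attain (1.3), and Section 3 collects the consequences of convexity. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats the edgewise model, and Section 7 concludes. Two auxiliary proofs are in the Appendix.

## 2. The penalty functions

For $w>0$ and $\kappa\ge 0$, the minimax concave penalty [16] is

$$
\varphi^{w,\kappa}(t)=\int_0^t(w-\kappa y)_+\,dy .
$$

It belongs to $\mathcal P_\kappa$, and $\kappa=0$ gives total variation. We have $\varphi^{w,\kappa}(t)\ge wt-\kappa t^2/2$, with equality when $\kappa t\le w$.

The penalty $\phi(\cdot\,;T,a)$ of [5, (2.1)] is quadratic on $[0,T]$, has second derivative $-a$ on $(T,T_2)$, and is constant beyond $T_2=T+a^{-2}$. It is used with a fidelity parameter $\lambda>9a$. With $\kappa=a/\lambda$ and $w=\kappa T_2$, its definition reads

$$
\lambda^{-1}\phi(t;T,a)=\varphi^{w,\kappa}(t)-w\int_0^t(1-y/T)_+\,dy. \tag{2.1}
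$$

The subtracted term lies in $[0,wT/2]$. Hence, when $T\le1/(nw)$, the solution $u$ of the model of [5] satisfies

$$
\mathcal J_{\varphi^{w,\kappa}}(u)\le\min\mathcal J_{\varphi^{w,\kappa}}+1 . \tag{2.2}
$$

Every pair with $w>0$ and $0<\kappa<1/9$ arises in this way: take $T$ small, $a=(w/\kappa-T)^{-1/2}$ and $\lambda=a/\kappa$.

For a penalty of slope about $w$, the corners of $Q$ will contribute an error $w^2\log N$, and its sides will contribute

$$
B(w):=N\min\{w^{-1/2},\ \kappa^{-6}w^{-2}\}.
$$

These quantities balance at

$$
w_*:=\min\Big\{\Big(\frac N{\log N}\Big)^{2/5},\ \kappa^{-3/2}\Big(\frac N{\log N}\Big)^{1/4}\Big\},\qquad w_*^2\log N=B(w_*)=R_N(\kappa). \tag{2.3}
$$

## 3. Convexity and optimality conditions

For a field $p:\Omega\to\mathbb R^2$, we call $p^\alpha_x$ the *flux* from $x$ to $x+\varepsilon_\alpha$. Then $(D^Tp)_x$ is the inflow at $x$ minus the outflow. We use the standard bound $\|D\|^2\le8$. The threshold in the next lemma is classical; compare [1].

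**Lemma 3.1.** *For nondecreasing $\varphi$, the functional $\mathcal J_\varphi$ is convex if and only if $\varphi\in\mathcal P_{1/8}$. In that case, for every minimizer $u$ there is a field $p$ such that*

$$
b-u=D^Tp,\qquad \varphi'_-(|(Du)_x|)\le|p_x|\le\varphi'_+(|(Du)_x|), \tag{3.1}
$$

*where $\varphi'_-(0):=0$. Wherever $(Du)_x\ne0$, the vector $p_x$ is a nonnegative multiple of $(Du)_x$.*

*Proof.* Put $\psi(t)=\varphi(t)+t^2/16$. Along the ray $u_{i,j}=(-1)^{i+j}t/\sqrt8$, $t\geq 0$, the functional equals $n\psi(t)$ plus an affine function. So convexity of $\psi$ is necessary. Conversely,

$$
\mathcal J_\varphi(u)=\Big(\tfrac12\|u-b\|^2-\tfrac1{16}\|Du\|^2\Big)+\sum_x\psi(|(Du)_x|)
$$

is a sum of finite convex functions when $\psi$ is convex. The sum rule gives $b-u=D^T(q-Du/8)$, where $q_x$ is a subgradient of $\psi(|\cdot|)$ at $(Du)_x$. Take $p=q-Du/8$. $\square$

**Lemma 3.2.** *Let $\kappa\le1/9$ and let $u$ satisfy (2.2). Suppose that an image $v$ and a field $q$ satisfy $\kappa|(Dv)_x|\le w$ and $|q_x|\le w$ for all $x$. Put*

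$$
g=v-b+D^T(q-\kappa Dv),\qquad G=\sum_x\big(w|(Dv)_x|-\langle q_x,(Dv)_x\rangle\big).
$$

*Then $\|u-v\|^2\le C(\|g\|^2+G+1)$.*

*Proof.* The quadratic function $y\mapsto\frac12\|y-b\|^2+\langle q,Dy\rangle-\frac\kappa2\|Dy\|^2$ lies below $\mathcal J_{\varphi^{w,\kappa}}$. At $v$ its value is $\mathcal J_{\varphi^{w,\kappa}}(v)-G$ and its gradient is $g$. Its Hessian is at least $I/9$. Therefore $\langle g,u-v\rangle+\frac1{18}\|u-v\|^2\le G+1$, which gives the claim. $\square$

## 4. The lower bound

The proof has three parts:

1. choice of a noise event that does not depend on the penalty;
2. an estimate at one corner, which rules out large slopes;
3. an estimate along one side, which rules out small slopes.

### 4.1. The noise event

Write $\xi_j=\xi_{m,j}$ for the noise on the last row of $Q$. Let

$$
K_r=\{(i,j):|i-1|+|j-1|<r\}
$$

be the diamond centered at the corner $(1,1)$.

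For each integer $1\le\ell\le N^{1/4}$, divide the columns $m/2<j<m$ into consecutive *windows* of $3\ell$ columns, discarding any remainder. Put $M=64h\sqrt\ell$. A window is *favorable* if, for every $k\le3\ell$, the sum of its first $k$ values $\xi_j$ is within $M/16$ of $3kM/\ell$. By Brownian scaling, this has probability at least

$$
\mathbb P\Big(\sup_{0\le t\le3}|\sigma \mathsf B_t-192ht|\le4h\Big)>0,
$$

where $\mathsf B$ is a standard Brownian motion. This bound does not depend on $\ell$.

Gaussian tail bounds, Hoeffding's inequality and a union bound now show that the following event $\mathcal E$ has probability tending to one:

- **(E1)** $\max_x|\xi_x|\le C\sqrt{\log N}$, and $|\sum_{K_r\cap Q}\xi_x|\le Cr\sqrt{\log N}$ for all $r\le m$;
- **(E2)** $\xi_j\ge2h$ for at least $cN$ columns $m/2<j<m$;
- **(E3)** for every $\ell\le N^{1/4}$, there are at least $cN/\ell$ favorable windows.

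In Lemmas 4.1–4.4 we assume that $\mathcal E$ holds, that $\varphi\in\mathcal P_\kappa$, and that $u,p$ are as in Lemma 3.1. We put $e=u-f$ and $w=\varphi'_+(h/2)$, and we also assume

$$
\|e\|^2\le N^{5/6}. \tag{4.1}
$$

Call a pixel $x$ *bad* if $|e_x|>h/8$. There are $O(N^{5/6})$ bad pixels. Call $x$ *regular* if none of $x$, $x+\varepsilon_1$, $x+\varepsilon_2$ is bad. At a regular pixel, both components of $(De)_x$ are at most $h/4$ in absolute value.

The function $\varphi'_\pm(t)+\kappa t$ is nondecreasing. Hence (3.1) gives, at regular pixels,

$$
(Df)_x=0\ \Longrightarrow\ |p_x|\le w+\kappa h/2, \tag{4.2}
$$

$$
(Df)_x=\pm h\varepsilon_\alpha\ \Longrightarrow\ \tfrac34h\le|(Du)_x|\le\tfrac32h,\quad |p_x|\ge w-\kappa h,\quad 3|p_x^{3-\alpha}|\le\pm p_x^\alpha . \tag{4.3}
$$

### 4.2. The error at a corner

**Lemma 4.1.** *If $w\ge\log^2N$, then $\|e\|^2\ge cw^2\log N$.*

*Proof.* Let $\rho\in[N^{9/10},m/2]$ be a power of two. There are $o(\rho)$ bad pixels, so we can choose $r\in[\rho/2,\rho]$ such that none lies at $\ell^1$ distance $r-1$ or $r$ from $(1,1)$. Put $S=K_r\cap\{u<h/2\}$. By (3.1), the total flux out of $S$ equals $\sum_S(e_x-\xi_x)$.

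Consider an edge from $x\in S$ to $y\notin S$. If $u_y\ge h/2$, its flux is nonnegative by Lemma 3.1. Otherwise $y\notin K_r$, so neither $x$ nor $y$ is bad, and both lie in $Q$. Then $x$ is one of the $r$ pixels $(i,j)\in Q$ with $i+j=r+1$, and $y=x+\varepsilon_\alpha$. These pixels are regular. By (4.2), their edges contribute at least $-\sqrt2\,r(w+\kappa h/2)$ in total.

There are $2r$ edges from $K_r\cap Q$ to the complement of $Q$. All but $o(r)$ of them end at a regular pixel. Each of these leaves $S$ and, by (4.3), carries flux at least $\frac3{\sqrt{10}}(w-\kappa h)$. Since $6/\sqrt{10}-\sqrt2>0.48$, we obtain

$$
\sum_S(e_x-\xi_x)\ge0.4\,rw .
$$

The sets $S$ and $K_r\cap Q$ differ only in bad pixels, so (E1) gives $|\sum_S\xi_x|\le Cr\sqrt{\log N}$. Therefore

$$
\rho^{-1}\sum_{K_\rho}|e_x|\ge cw . \tag{4.4}
$$

Let $a_0=|e_{1,1}|$, and for $l\geq1$ let $a_l$ be the norm of $e$ on $K_{2^l}\setminus K_{2^{l-1}}$. For $\rho=2^k$, Cauchy–Schwarz bounds the left side of (4.4) by $C\sum_{l\le k}2^{l-k}a_l$. By Young's convolution inequality, the squares of these quantities sum to at most $C\|e\|^2$. Since (4.4) holds for at least $c\log N$ values of $k$, the lemma follows. $\square$

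### 4.3. The error along a side

On the last row of $Q$, the jump and the tangential difference enter the same Euclidean norm. Small tangential variations are therefore only weakly penalized. Write

$$
e_j=e_{m,j},\qquad \delta_j=e_{j+1}-e_j,\qquad p_{m,j}=(\mu_j,\tau_j).
$$

Let $\Lambda=\lceil3\log_2N\rceil$. A column $m/2\le j<m$ is *clean* if rows $m-1,m,m+1$ contain no bad pixel in columns $j-\Lambda,\dots,j+1$.

**Lemma 4.2.** *Let $W=\max\{w,\log N\}$ and let $j$ be clean. Then $\tau_j\delta_j\ge0$, $|\tau_j|\le CW|\delta_j|$, and*

$$
\tau_j-\tau_{j-1}\le e_j-\xi_j+2\kappa h+\omega_j,\qquad \omega_j:=|p_{m,j}|-\mu_j\le|\tau_j|/6 . \tag{4.5}
$$

*If $w\ge\log^2N$, then also $\omega_j\le\tau_j^2/w$.*

*Proof.* At the pixel $(m,i)$, equation (3.1) reads

$$
\tau_i-\tau_{i-1}=e_i-\xi_i+p^1_{m-1,i}-\mu_i . \tag{4.6}
$$

By (4.2) and (4.3), $p^1_{m-1,j}\le|p_{m,j}|+2\kappa h$. This gives the first inequality in (4.5). Both bounds on $\omega_j$ follow from (4.3) and the identity $\omega_j(|p_{m,j}|+\mu_j)=\tau_j^2$.

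For $j-\Lambda<i\le j$, equation (4.6) together with (4.2), (4.3) and (E1) gives $\mu_i\le(\mu_i+\mu_{i-1})/3+CW$. Thus $\mu_i\le\mu_{i-1}/2+CW$. Moreover,

$$
\sum_x|p_x||(Du)_x|=\langle b-u,u\rangle\le\|b\|^2/4,
$$

so $\mu_{j-\Lambda}\le N^3$. Iterating gives $|p_{m,j}|\le CW$. The remaining claims follow from $\tau_j=|p_{m,j}|\,\delta_j/|(Du)_{m,j}|$. $\square$

**Lemma 4.3.** *We have $w>\log^2N$.*

*Proof.* Suppose otherwise. Only $O(N^{5/6}\log N)$ columns fail to be clean. By (E2), there are $cN$ columns $j$ such that $\xi_j\ge2h$ and both $j-1$ and $j$ are clean. For each of them, (4.5) gives $|\tau_j|+|\tau_{j-1}|\ge h/2$, and hence $|\delta_j|+|\delta_{j-1}|\ge c/\log^2N$. Thus $\|e\|^2\ge cN/\log^4N$, contrary to (4.1). $\square$

**Lemma 4.4.** *If $\log^2N\le w\le N^{1/2}$, then $\|e\|^2\ge cB(w)$.*

*Proof.* Take $\ell=\lfloor\min\{\sqrt w,\kappa^{-2}\}\rfloor$, so that $\ell\geq 2$ and $N\ell^3/w^2\ge cB(w)$. We first show that every favorable window $I$ consisting of clean columns satisfies

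$$
\sum_{j\in I}e_j^2\ge c\,\ell^4/w^2 . \tag{4.7}
$$

Since $\ell^4\le w^2$, we may assume $\sum_Ie_j^2\le h^2$. Since $\kappa\sqrt\ell\le1$, we then have $\sum_I(|e_j|+2\kappa h)\le(\sqrt3+6)h\sqrt\ell\le M/8$. Consequently, for $\alpha<\beta$ in $I$,

$$
\sum_{\alpha<j\le\beta}(e_j-\xi_j+2\kappa h)\le\frac M4-\frac{3(\beta-\alpha)M}{\ell}.
$$

Combining this with (4.5) gives two facts for indices in $I$.

**(a)** If $\tau_{j-1}\le2M$, then $\tau_j\le\frac65\cdot\frac94M<3M$.

**(b)** If $|\tau_j|\le3M$ for $\alpha<j\le\beta$, then $\tau_\beta-\tau_\alpha\le M/2-3(\beta-\alpha)M/\ell$.

In (b) we used $\sum\omega_j\le27\ell M^2/w\le CMw^{-1/4}\le M/4$.

Suppose that $\tau_\alpha\le M$ for some $\alpha$ in the first third of $I$, and that $\tau_\beta\ge-M$ for some $\beta$ in the last third. We claim that $|\tau_j|\le2M$ on $(\alpha,\beta]$.

If the upper bound fails, let $j$ be the first index in $(\alpha,\beta]$ with $\tau_j>2M$. Let $i\in[\alpha,j)$ be the last index with $\tau_i\le M$. By (a), fact (b) applies on $(i,j]$ and gives $\tau_j\le3M/2$, a contradiction. If the lower bound fails, let $i$ be the last index in $(\alpha,\beta)$ with $\tau_i<-2M$. Then (b) applies on $(i,\beta]$ and gives $\tau_\beta<-3M/2$, again a contradiction. This proves the claim.

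Now (b) applies on $(\alpha,\beta]$. As $\beta-\alpha\ge\ell$, it yields $-2M\le\tau_\beta-\tau_\alpha\le-5M/2$, which is impossible.

Hence either $\tau_j>M$ throughout the first third of $I$, or $\tau_j<-M$ throughout the last third. By Lemma 4.2, $e_j$ is monotone on that third, with increments of size at least $cM/w$. Its sum of squares is therefore at least $c\ell^3M^2/w^2$, which proves (4.7).

If at least half of the favorable windows consist of clean columns, (E3) and (4.7) give $\|e\|^2\ge cN\ell^3/w^2$. Otherwise, since a bad pixel affects at most $C(1+\Lambda/\ell)$ windows, there are at least $cN/(\ell+\Lambda)\ge cN/\sqrt w$ bad pixels. Each contributes at least $h^2/64$ to $\|e\|^2$. In both cases $\|e\|^2\ge cB(w)$. $\square$

**Theorem 4.5.** *For the data (1.2), with probability tending to one, the following holds simultaneously for all $\kappa\in[0,1/8]$, all $\varphi\in\mathcal P_\kappa$ and all minimizers $u$ of $\mathcal J_\varphi$:*

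$$
\|u-f\|^2\ge cR_N(\kappa).
$$

*On the same event, $\|u-f\|^2>N^{5/6}$ whenever $\varphi$ is also constant on $[h,\infty)$.*

*Proof.* Work on $\mathcal E$. Since $R_N(\kappa)\le N^{5/6}$, we may assume (4.1). Then $w>\log^2N$ by Lemma 4.3. Apply Lemma 4.1 if $w\ge w_*$ and Lemma 4.4 if $w<w_*$, and use (2.3). If $\varphi$ is constant on $[h,\infty)$, then $w\le\kappa h/2$, so Lemma 4.3 rules out (4.1). $\square$

## 5. The upper bound

Let $0\le\kappa\le1/9$ and $N^{1/5}\le w\le N^{1/2}$. We construct a pair $(v,q)$ for Lemma 3.2. Put

$$
s=\max\{\kappa h,\ w^{-1/4}\},\qquad H=s^{-1}\log^2N .
$$

Then $s\le C$ and $H^2=o(ws)$, uniformly in $\kappa$ and $w$.

The role of concavity is as follows. The flux $q-\kappa Df$ across the jump is about $w-\kappa h$, while flat regions admit flux up to $w$. The difference leaves room to cancel the noise.

### 5.1. Two auxiliary constructions

On a square of side $\rho$ with a distinguished side, we use a *depth* $k$ and a *position* $j$, both in $\{1,\dots,\rho\}$. Depth $1$ lies along the distinguished side, and position increases with the grid coordinate.

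Let $\mu_k(j)$ be the flux from depth $k$ to depth $k-1$, and let $\tau_k(j)$ be the flux from position $j$ to position $j+1$. With $\partial y(j)=y(j)-y(j-1)$, the value of $D^Tp$ at depth $k$ is

$$
\mu_{k+1}-\mu_k-\partial\tau_k .
$$

In this section $\xi_k(j)$ denotes the noise in these coordinates.

**Lemma 5.1.** *Let $2\le A\le\rho\le N$, with $A$ and $\rho$ powers of two. There are a flux $(\mu^\circ,\tau^\circ)$ on the interior edges of the square and an image $\bar\xi$ on the square, both linear in $\xi$, such that*

$$
\mu^\circ_{k+1}-\mu^\circ_k-\partial\tau^\circ_k=\xi_k-\bar\xi_k,\qquad \mathbb E\|\bar\xi\|^2=A\sigma^2,
$$

$$
\operatorname{Var}\mu^\circ_k(j)\le CA^{-1}\log N,\qquad \operatorname{Var}\tau^\circ_k(j)\le CA\log N .
$$

**Lemma 5.2.** *There is a random sequence $V(1),\dots,V(\rho)\ge0$ with $V(1)=V(\rho)=0$ and the following properties. Put $U(j)=V(j+1)-V(j)$ for $1\le j<\rho$, and $U(0)=U(\rho)=0$. Then*

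$$
d(j):=s-\xi_1(j)-\partial U(j)\ge0,\qquad d(j)V(j)=0\qquad(1<j<\rho),
$$

$$
\mathbb EV(j)^2\le Cs^{-6},\qquad \mathbb P(|U(j)|>y)\le2e^{-2sy/\sigma^2}\quad(y>0).
$$

Both lemmas are proved in the Appendix. We also use Lindley's recursion [11]:

$$
Y(0)=Y(\rho)=0,\qquad Y(j)=\big(Y(j-1)+\xi_1(j)+\xi_2(j)-s/2\big)_+\quad(1\le j<\rho).
$$

Each $Y(j)$ is the maximum of a Gaussian random walk with drift $-s/2$ and step variance $2\sigma^2$. The exponential martingale inequality gives $\mathbb P(Y(j)>y)\le e^{-sy/(2\sigma^2)}$. In particular,

$$
\mathbb EU(j)^4+\mathbb EY(j)^4\le Cs^{-4}. \tag{5.1}
$$

### 5.2. The certificate

**Proposition 5.3.** *For $0\le\kappa\le1/9$ and $N^{1/5}\le w\le N^{1/2}$, every estimator $u$ satisfying (2.2) obeys*

$$
\mathbb E\|u-f\|^2\le C\big(w^2\log N+B(w)\big).
$$

*Proof.* We take $v=f+z$ and describe $q$ through $p=q-\kappa Df$. Call $x$ a *jump pixel* if $(Df)_x\ne0$. At every jump pixel we set

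$$
q_x=w\,(Dv)_x/|(Dv)_x| . \tag{5.2}
$$

Elsewhere $q=p$. The vector $g$ of Lemma 3.2 equals $(I-\kappa D^TD)z+D^Tp-\xi$. It therefore suffices to control $z$, $G$ and the *residual* $D^Tp-\xi$.

**Step 1: partition.** Tile $\Omega$ by nine translates of $Q$, called blocks. Divide each block into four equal squares. Keep subdividing the squares that contain a corner of their block until these *corner squares* have side $4$.

There are $O(1)$ squares of each size, and $O(\log N)$ in all. A square other than a corner square meets at most one side of its block. Call it a *side square* if it borders the boundary of $Q$, from inside or outside, and distinguish that side. In the remaining squares distinguish any side.

Let $A$ be the least power of two exceeding $C_1s^{-2}\log^2N$, where $C_1$ is a sufficiently large constant. A square is *large* if its side is at least $A$. Apply Lemma 5.1 in every large square. In the other squares, which contain $O(A^2)$ pixels altogether, put $\mu^\circ=\tau^\circ=0$ and $\bar\xi=\xi$. Over all of $\Omega$,

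$$
\mathbb E\|\bar\xi\|^2\le C(A^2+A\log N)\le Cw^2 . \tag{5.3}
$$

Construct $V,U,Y$ in every large side square. By the tail bounds above, there is an event $\mathcal F$ of probability at least $1-N^{-10}$ on which, everywhere,

$$
|\mu^\circ|\le s/2,\qquad |\tau^\circ|+|\xi|+|U|+Y\le CH. \tag{5.4}
$$

We construct the certificate on $\mathcal F$.

**Step 2: the basic field.** Edges between different squares carry no flux unless they cross the boundary of $Q$. Inside squares that are not side squares, use $(\mu^\circ,\tau^\circ)$. Their residual is $-\bar\xi$, apart from an additional $O(w)$ on the boundedly many pixels of corner squares.

We describe side squares contained in $Q$. For those outside $Q$, reverse the signs of $f,\xi,z,p,q$. Set

$$
\mu_k=(w-s)\Big(1-\frac{k-1}\rho\Big)+\mu_k^\circ\quad(2\le k\le\rho+1),\qquad \tau_k=\tau^\circ_k . \tag{5.5}
$$

The flux $\mu_1$ across the jump is prescribed by (5.2). At depth $k$ the residual is

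$$
-\frac{w-s}{\rho}-\bar\xi_k+\mathbf 1_{\{k=1\}}(w-s-\mu_1). \tag{5.6}
$$

At a pixel that is not a jump pixel, one component of $q$ has size at most $w-s/2$ and the other has size at most $CH$. Since $H^2=o(ws)$, we have $|q_x|\le w$.

**Step 3: correction of three rows.** In a large side square whose first row consists of jump pixels, (5.2) also prescribes $\tau_1$, so (5.5) must be modified. On that row put

$$
z(j)=h\big(1-e^{-V(j)/w}\big),\qquad\text{so that}\quad 0\le z(j)\le \min\{h,\ hV(j)/w\}. \tag{5.7}
$$

Put $z=0$ outside these rows. Then $z$ vanishes at both ends of each such row and on the pixels facing it across the jump. Also $|Dv|\le Ch$, so $\kappa|Dv|\le w$.

The ratio of the tangential to the normal component of $Dv$ on the first row is $\theta=1-e^{-U/w}$. Hence (5.2) gives

$$
\tau_1=\frac{w\theta}{\sqrt{1+\theta^2}}=U+O(U^2/w),\qquad \mu_1=\frac w{\sqrt{1+\theta^2}}-\kappa h=w-\kappa h+O(U^2/w). \tag{5.8}
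$$

The same value of $\mu_1$ enters (5.6) for the facing square. In all other side squares, $\mu_1=w-\kappa h$.

At depths $2$ and $3$, replace (5.5) by

$$
\begin{aligned}
\tau_2&=-U-Y,&\mu_2&=w-d-\tau_2^2/w,\\
\tau_3&=Y+\tau_1^\circ+\tau_2^\circ+\tau_3^\circ,\qquad&\mu_3&=w-s+\xi_1+\xi_2-\partial Y .
\end{aligned}
$$

At the end positions $j=1,\rho$, use $d=0$ and $\mu_3=w-s$ instead. Keep (5.5) for $k\ge4$.

In such a square, the two components of $q$ at depth $k\ge2$ are $\mu_k$ and $\tau_k$. By (5.4), we have $0\le\mu_2\le w-\tau_2^2/w$ and $|\tau_2|\le w$, so $\mu_2^2+\tau_2^2\le w^2$. The recursion for $Y$ and (5.4) give $0\le\mu_3\le w-s/2$ and $|\tau_3|\le CH$. Thus $|q_x|\le w$ still holds everywhere.

For $1<j<\rho$, substitute the definition of $d$ and the identity of Lemma 5.1. The residuals at depths $1$, $2$ and $3$ become

$$
\begin{aligned}
\mu_2-\mu_1-\partial\tau_1-\xi_1&=\kappa h-s+O\Big(\frac{U(j)^2+U(j-1)^2+Y(j)^2}{w}\Big),\\
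\mu_3-\mu_2-\partial\tau_2-\xi_2&=\tau_2^2/w,\\
\mu_4-\mu_3-\partial\tau_3-\xi_3&=-3(w-s)/\rho-\bar\xi_1-\bar\xi_2-\bar\xi_3 .
\end{aligned} \tag{5.9}
$$

At the six end pixels of these rows the residual is $O(w)$.

Jump pixels contribute nothing to $G$, by (5.2). The only other pixels with $Dv\ne0$ lie at depth $2$ of the corrected squares, where $Dv$ is normal and has size $z$. Since $zd=0$, each contributes

$$
z(w-\mu_2)=z\tau_2^2/w\le z^2+\tau_2^4/w^2 . \tag{5.10}
$$

**Step 4: summation.** The terms $(w-s)/\rho$, the end pixels and the corner squares contribute $O(w^2)$ per square to the squared residual. The rows adjacent to the jump and the corrected rows contain $O(N)$ pixels. By Lemma 5.2, (5.1), (5.3) and (5.6)–(5.10),

$$
\mathbb E\,\mathbf 1_{\mathcal F}\big(\|z\|^2+G+\|D^Tp-\xi\|^2\big)\le C\big(w^2\log N+N(s-\kappa h)^2+Nw^{-2}s^{-6}\big).
$$

If $s\ne\kappa h$, then $(s-\kappa h)^2\le w^{-1/2}=w^{-2}s^{-6}$. Also $Nw^{-2}s^{-6}\le CB(w)$. Lemma 3.2 therefore gives the required bound on $\mathcal F$.

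Finally, comparison with the zero image in (2.2) gives $\|u-b\|^2\le\|b\|^2+2$. By Cauchy–Schwarz, the complement of $\mathcal F$ contributes $O(N^{-3})$ to the risk. $\square$

Combining the two bounds gives the main result.

**Theorem 5.4.** *Fix $h,\sigma>0$. There are $c,C>0$ such that, for the data (1.2), all sufficiently large powers of two $m$, and all $\kappa\in[0,1/8]$,*

$$
cR_N(\kappa)\le\inf_{\varphi\in\mathcal P_\kappa}\mathbb E\|u_\varphi-f\|^2\le CR_N(\kappa).
$$

*The lower bound remains valid for any measurable choice of the penalty and of the minimizer from the data. The upper bound is attained by total variation with weight $w_*$ when $\kappa=0$. When $0<\kappa<1/9$, it is attained by the model of [5] with $a/\lambda=\kappa$, $T_2=w_*/\kappa$ and $0<T\le1/(nw_*)$.*

*Proof.* The lower bound follows from Theorem 4.5. For $\kappa\le1/9$, apply Proposition 5.3 with $w=w_*$ and use (2.1)–(2.3). For $1/9<\kappa\le1/8$, use $\mathcal P_{1/9}\subset\mathcal P_\kappa$ and $R_N(1/9)\le(9/8)^3R_N(\kappa)$. $\square$

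This tuning has $T_2\gg h$, so the true jump lies in the strictly concave part of the penalty. By the last assertion of Theorem 4.5, placing it in the flat part is asymptotically worse than using well-tuned total variation.

## 6. An edgewise CNC model

The lower bound uses the coupling of two differences in one Euclidean norm. Without that coupling it fails by a power of $N$.

**Theorem 6.1.** *Fix $h,\sigma>0$ and $0<\kappa\le1/9$. There are constants $C_2,C$, depending only on these, such that for the data (1.2), large $m$ and $w=C_2\log^2N$, the minimizer $u$ of the strongly convex functional*

$$
\frac12\|u-b\|^2+\sum_{x\in\Omega}\sum_{\alpha=1}^2\varphi^{w,\kappa}\big(|u_{x+\varepsilon_\alpha}-u_x|\big)
$$

*satisfies $\mathbb E\|u-f\|^2\le C\log^5N$.*

*Proof.* Lemma 3.2 holds for this functional with the same proof, when the constraints and the sum defining $G$ are taken edge by edge.

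Take $v=f$ and $s=\kappa h$. On edges crossing the jump, set $q=w\operatorname{sign}(Df)$, so that $G=0$. On all other edges, use the field of Steps 1 and 2 above. Now $A$ and $H$ are $O(\log^2N)$. On $\mathcal F$, normal fluxes on these edges have size at most $w-s/2$. Tangential fluxes have size at most $CH$, which is at most $w$ if $C_2$ is large. So $q$ is feasible without Step 3.

Since $\mu_1=w-s$, the last term of (5.6) vanishes. The expected squared residual is at most $C(w^2\log N+A^2+A\log N)=O(\log^5N)$. The complement of $\mathcal F$ is treated as before. $\square$

## 7. Conclusions

On an axis-aligned square with fixed contrast and noise level, a fixed amount of concavity improves the best mean squared error of (1.1) from order $n^{-3/5}(\log n)^{1/5}$ to order $n^{-3/4}(\log n)^{1/2}$. The penalty of [5] attains the latter order, and no nondecreasing penalty that keeps (1.1) convex improves it. A further polynomial gain is available by penalizing each difference separately.

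The results are asymptotic, and we have not tracked how the constants depend on $h/\sigma$. We do not claim that the power of the logarithm in Theorem 6.1 is optimal.

## Appendix

**Proof of Lemma 5.1.** Divide the square into $A$ strips of depth $\rho/A$ and length $\rho$. Let $\bar\xi$ be the mean of $\xi$ on each strip. Then $\mathbb E\|\bar\xi\|^2=A\sigma^2$.

Subdivide each strip by halving length and depth alternately, starting with length, until the depth is $1$. Then halve the length until single pixels remain. If a rectangle has depth $x$ and length $y$, then $y/x\le A$ when its length is halved, and $x/y=2/A$ when its depth is halved.

To each subdivided rectangle associate the Haar function equal to $\pm(xy)^{-1/2}$ on its two halves. These functions form an orthonormal basis of the images with zero mean on every strip. The coefficients of $\xi-\bar\xi$ in this basis are therefore independent $\mathcal N(0,\sigma^2)$ variables.

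Each Haar function sums to zero along every grid line in the halved direction. Taking partial sums expresses it as $D^T$ of a flux in that direction, supported on the interior edges of its rectangle. For a halved length, this flux is tangential and has size at most $\frac12\sqrt{y/x}\le\sqrt A$. For a halved depth, it is normal and has size at most $\frac12\sqrt{x/y}\le A^{-1/2}$.

Define $(\mu^\circ,\tau^\circ)$ by summing these fluxes with the Haar coefficients. Every edge lies in at most $2\log_2N$ of the rectangles, which gives the variance bounds. $\square$

**Proof of Lemma 5.2.** Put

$$
S_j=\sum_{i=1}^j\big(s-\xi_1(i)\big),\qquad X_j=\sum_{i=1}^{j-1}S_i .
$$

Let $\widehat X$ be the greatest convex minorant of $X$ on $\{1,\dots,\rho\}$, and set $V=X-\widehat X$. Then $V\ge0$, and $V$ vanishes at both ends. The second difference of $X$ at $j$ is $s-\xi_1(j)$, so $d(j)$ is the second difference of $\widehat X$. It is nonnegative and vanishes wherever $V(j)>0$.

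Let $\alpha\le j<\beta$ be consecutive zeros of $V$, and let $\gamma$ be the slope of $\widehat X$ between them. Then $S_{\beta-1}\le\gamma\le S_\alpha$ and $U(j)=S_j-\gamma$. Hence

$$
-\max_{i\le j}(S_i-S_j)\le U(j)\le\max_{i\ge j}(S_j-S_i).
$$

Each maximum is that of a Gaussian random walk with drift $-s$ and step variance $\sigma^2$. The exponential martingale inequality gives the tail bound for $U(j)$.

Finally, put

$$
Z=\sum_{i>j}(S_j-S_i)_++\sum_{i<j}(S_i-S_j)_+ .
$$

The affine function $i\mapsto X_j+(i-j)S_j-Z$ lies below $X$, so $V(j)\le Z$. A term of $Z$ with $|i-j|=k$ is the positive part of an $\mathcal N(-sk,\sigma^2k)$ variable. Its $L^2$ norm is at most $\sigma\sqrt k\,e^{-s^2k/(4\sigma^2)}$. Minkowski's inequality now gives

$$
\big(\mathbb EV(j)^2\big)^{1/2}\le2\sigma\sum_{k\ge1}\sqrt k\,e^{-s^2k/(4\sigma^2)}\le Cs^{-3}. \qquad\square
$$
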